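# ON THE NUCLEOLUS OF REFINED LINEAR PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

When each player of an LP-game is split into $r$ equal parts, the core shrinks to the set $D$ of dual payoffs. We ask which of these payoffs the nucleolus selects. If the affine hull of $D$ is a translate of a rational subspace, the nucleolus is constant for large $r$ and its value depends on $D$ alone. For every other $D$, finite convergence fails in some game. In the rational case the limit takes each player at least $1/2,\ 1/6,\ 1/42,\ 1/1806,\dots$ of the way from his worst dual payoff to his best, according as $\dim D=1,2,3,4,\dots$. These fractions come from Sylvester's sequence and are best possible. A weaker bound, relative to the core and depending only on the number of original players, holds for all data and every $r$. Finally, in glove markets with $m\ge3$ resources in equal supply and more than $m$ players, the nucleolus has no limit for almost every distribution of the resources.

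## 1. Introduction

In an LP-game the players own the resources of a linear program, and a coalition earns the optimal value attainable with what its members own. Pricing the resources by an optimal dual solution gives a *dual payoff*. Owen [17] showed that the core converges to the set $D$ of dual payoffs when the players are refined, and that it gets there in finitely many steps if the dual solution is unique. Samet and Zemel [20] characterized finite convergence of the core in general, including the case in which $D$ is a polytope of positive dimension.

In that case refinement leaves the prices undetermined. Each refined game, however, has a distinguished core allocation, its nucleolus [21]. Does the nucleolus converge, does it converge finitely, and what prices does it select?

Suppose that a unit of output requires one unit of each of three resources, and that three players own the bundles
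$$(0,0,6),\qquad(2,3,0),\qquad(4,3,0).\tag{1}$$
The resources are equally scarce, so every nonnegative price vector with sum one is dual optimal. The first player is the only source of the third resource. Yet as soon as each player is split into three or more parts, the nucleolus prices the resources at $(\frac12,\frac13,\frac16)$, and the parts of the first player receive a sixth of the output. We shall see that a sixth is the extreme for limits of this kind. With five resources the extreme is $1/1806$.

Let
$$\tau_0=1,\qquad\tau_{j+1}=\tau_j(\tau_j+1),$$
so that $\tau_1,\tau_2,\dots=2,6,42,1806,\dots$. Say that $D$ has *rational span* if the linear span of $D-D$ has a basis of integer vectors. In §3 we show that under this condition the nucleolus converges finitely, to a point which we call the center of $D$. This can happen even when the core does not converge finitely. In §4 we prove that the center takes each player at least the fraction $1/\tau_k$ of the way from his worst dual payoff to his best, where $k=\dim D$. We also prove that in every LP-game with $n$ players, and at every refinement, the nucleolus has the same property relative to the core with the fraction $1/\tau_n$. In §5 this is used to show that every polytope without rational span is the dual set of a game in which finite convergence fails. In §6 we turn to glove markets such as (1). They show that $1/\tau_k$ is attained for every $k$. They also show that divergence is typical when there are at least three equally scarce resources and more players than resources.

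The limit of the Shapley value in nondifferentiable markets was studied by Champsaur [7] and Hart [11], and recently, for replicated assignment games and their extensions, by Luo, Pérez-Castrillo and Sun [14]. The limit theorems known to us for the nucleolus of a market, due to Einy, Moreno and Shitovitz [9] and Aiche, Rubinchik and Shitovitz [1], concern smooth markets with large traders. There the limit is a center of symmetry or the unique competitive payoff. Baïou, Oriolo and Stauffer [6] compute the nucleolus for a class of linear production games, and Apartsin and Holzman [3] examine the bargaining set of replicated glove markets. We know of no earlier treatment of the questions above.

Our tools come from the geometry of numbers. The first step in constructing the center produces the Fine core of Garzón Mora and Haase [10]. Sylvester's sequence gives the sharp bound on the asymmetry of a lattice polytope about a unique interior lattice point. This was conjectured by Hensley [12] and proved by Averkov, Krümpelmann and Nill [5], using inequalities of Averkov [4]; Ambro [2] gave a logarithmic version. These results concern one body which is free of nonzero interior lattice points. The nucleolus is determined by a whole hierarchy of levels whose ratios are unbounded. The new points in §4 are that the hierarchy costs nothing in the limit, and at most one step of the sequence when $r$ is finite.

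## 2. Definitions and preliminaries

We use the notation of [20]. An *LP-system* consists of the programs
$$F(t)=\max\{cy\mid Ay\le Bt\},\qquad t\in\mathbb R^n,$$
where column $j$ of $B$ is the endowment of player $j$. The data are real, and $F$ is assumed finite on $\mathbb R^n_+$. It is concave, piecewise linear and positively homogeneous. Let $e=(1,\dots,1)$. The *dual set* $D$ consists of the vectors obtained by multiplying $B$ on the left by an optimal dual solution at $t=e$. It is a polytope, and it equals the superdifferential of $F$ at $e$. Put
$$f(t)=\min_{u\in D}ut,\qquad\omega(t)=\max_{u\in D}ut-\min_{u\in D}ut.$$
Then $F\le f$, with equality near $e$.

In the *$r$-refinement* each player is replaced by a *suit* of $r$ players who share his endowment equally. A coalition has a *profile* $q\in Q^r=\{0,\dots,r\}^n$, which counts its members in each suit, and its worth is $F(q)/r$. We describe an allocation which is constant on suits by the vector $x\in\mathbb R^n$ of suit totals. The *surplus* of $q$, scaled by $r$, is
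$$s_x(q)=xq-F(q).$$
The cores
$$C^r=\{x\mid xe=F(e),\ s_x(q)\ge0\text{ for all }q\in Q^r\}$$
are compact and decrease to $D$ [17], [20].

The nucleolus lexicographically maximizes the list of coalition surpluses arranged in increasing order. It is constant on suits and lies in the core, so it is described by a point $\nu^r\in C^r$. It *converges finitely* if $\nu^r$ is constant for large $r$.

Call a finite set of vectors *balanced* if the convex cone it generates is a subspace. Equivalently, every linear functional which is nonnegative on the set vanishes on it.

**LEMMA 1.** *Let $xe=F(e)$. Then $x=\nu^r$ if and only if, for every $\alpha$, the set $X_\alpha=\{q\in Q^r\mid s_x(q)\le\alpha\}$ has a balanced image in $\mathbb R^n/\mathbb Re$.*

PROOF. We use Kohlberg's criterion ([13]; see [18, Chapter 5]). In a game with nonempty core, an efficient allocation is the nucleolus if and only if the following holds for every $\alpha$: a vector with sum zero which is nonnegative on all coalitions of surplus at most $\alpha$ vanishes on all of them. Here these families of coalitions are invariant under permutations within suits. A vector violating the criterion can therefore be averaged to one which is constant on suits and still violates it. Q.E.D.

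Let $\Gamma$ be the image of the unit cube in $\mathbb R^n/\mathbb Re$. It is a compact convex neighborhood of $0$. A class in $r\Gamma$ has exactly one representative in $[0,r]^n$ whose largest coordinate is $r$. This representative is a profile if and only if the class contains an integer vector.

The *depth* of a point $x$ in a compact convex set $K$ is the largest $\gamma\in[0,1]$ such that
$$xt\ \ge\ (1-\gamma)\min_{u\in K}ut+\gamma\max_{u\in K}ut\qquad\text{for all }t\in\mathbb R^n.$$
Thus each player and each coalition gets at least the fraction $\gamma$ of the way from its worst payoff in $K$ to its best. By separation, the condition says that $x\in\gamma u+(1-\gamma)K$ for every $u\in K$. In a simplex the depth is the smallest barycentric coordinate.

## 3. Finite convergence of the nucleolus

Let $k=\dim D$ and $L=\{t\mid\omega(t)=0\}$. Then $e\in L$, and $\omega$ is a norm on the $k$-dimensional space $E=\mathbb R^n/L$. For $x\in D$ the function
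$$g_x(t)=xt-f(t)$$
is well defined on $E$, nonnegative and sublinear. It is positive away from $0$ exactly when $x$ lies in the relative interior of $D$. Also $s_x\ge g_x$ and $\omega(t)=g_x(t)+g_x(-t)$.

Suppose that $D$ has rational span. Equivalently, $L$ is spanned by integer vectors, so that the image $\Lambda$ of $\mathbb Z^n$ in $E$ is a lattice. A point $x$ in the relative interior of $D$ is a *center* of $D$ if the finite set
$$\Lambda_\alpha=\{p\in\Lambda\mid g_x(p)\le\alpha\}$$
is balanced for every $\alpha$.

**THEOREM 1.** *If $D$ has rational span, it has exactly one center $\nu(D)$. In every LP-system with dual set $D$ we have $\nu^r=\nu(D)$ for all sufficiently large $r$.*

PROOF. We first construct a center. This is trivial if $k=0$. Otherwise let $v_1(x)=\inf\{g_x(p)\mid0\ne p\in\Lambda\}$. This function is upper semicontinuous on $D$ and positive in the relative interior. At a relative boundary point $g_x$ vanishes on a ray. By Dirichlet's approximation theorem there are nonzero lattice points arbitrarily close to that ray, so $v_1(x)=0$. Hence the maximizers of $v_1$ form a nonempty compact subset $K_1$ of the relative interior.

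In the relative interior let $v_j(x)$ be the $j$th smallest value of $g_x$ on $\Lambda\setminus\{0\}$, counted with multiplicity. Locally in $x$ only finitely many lattice points have values below a given bound, so $v_j$ is continuous. Let $K_j$ be the set of maximizers of $v_j$ on $K_{j-1}$, and take $x\in\bigcap K_j$.

If some $\Lambda_\alpha$ were not balanced, there would be a linear functional $y$ on $E$, that is, a vector parallel to $D$, which is nonnegative and not identically zero on $\Lambda_\alpha$. For small $\epsilon>0$, passing to $x+\epsilon y$ raises some of the values on $\Lambda_\alpha$, lowers none of them, and keeps them below all other values. This increases $(v_1,v_2,\dots)$ lexicographically, which is impossible. So $x$ is a center.

Now let $x$ be any center. Choose $\alpha_0\ge0$ so that $\Lambda_{\alpha_0}$ generates $E$ as a cone. Let $Y\subset\mathbb Z^n$ be a finite set which contains a representative of each point of $\Lambda_{\alpha_0}$, together with vectors generating $L$ as a cone. Since $F=f$ near $e$, there is an integer $j$ such that $je+p\ge0$ and $F(je+p)=f(je+p)$ for all $p\in Y$. For large $r$ all these vectors are profiles, and $s_x(je+p)=g_x(p)$.

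We verify the condition of Lemma 1. If $\alpha<0$, then $X_\alpha$ is empty. If $0\le\alpha\le\alpha_0$, the cone generated by $X_\alpha$ and $\pm e$ contains $L$. The image of $X_\alpha$ in $E$ contains $\Lambda_\alpha$ by the choice of $Y$, and is contained in it because $s_x\ge g_x$. The cone is therefore a subspace. If $\alpha\ge\alpha_0$, it is all of $\mathbb R^n$. Thus $x=\nu^r$ for large $r$, which also proves uniqueness. Q.E.D.

**COROLLARY 1.** *The nucleolus converges finitely if $\dim D$ is $0$ or $n-1$, and in particular if $n=2$. It also converges finitely if $A$ and $B$ are rational.*

PROOF. In the first two cases $L$ is $\mathbb R^n$ or $\mathbb Re$. In the last, the optimal dual solutions form a face of $\{u\ge0\mid uA=c\}$. The affine hull of this face is a translate of a rational subspace, and so is its image under $B$. Q.E.D.

**COROLLARY 2.** *If $D$ has rational span and a center of symmetry, then $\nu^r$ equals that point for large $r$.*

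PROOF. At that point $g_x$ is even, so each $\Lambda_\alpha$ is symmetric and hence balanced. Q.E.D.

REMARK. Let $n=3$ and let $D$ be a polygon with an edge of irrational direction. Then $C^r\ne D$ for every $r$, since $C^r$ is cut out by inequalities with integer normals. The nucleolus nevertheless converges finitely.

## 4. The depth of the nucleolus

The main result of this section is the following.

**THEOREM 2.** *If $D$ has rational span and dimension $k$, then $\nu(D)$ has depth at least $1/\tau_k$ in $D$.*

Maximizing only the least surplus gives no such bound. For the rectangle $[0,1]\times[0,M]$, $M\ge1$, and the lattice $\mathbb Z^2$, the set $K_1$ above is a segment whose ends have depth $1/(2M)$.

We need three lemmas. The first is due to Soundararajan [22]; we include the short proof.

**LEMMA 2.** *Let $\beta_1\ge\dots\ge\beta_d>0$, and suppose that $\beta_1\cdots\beta_j\le1-\beta_1-\dots-\beta_j$ for $j=1,\dots,d$. Then $\sum\beta_i\le1-1/\tau_d$.*

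PROOF. The numbers $b_i=1/(\tau_{i-1}+1)$ satisfy $b_1\cdots b_j=1-b_1-\dots-b_j=1/\tau_j$. Put $\Delta_j=\sum_{i\le j}(b_i-\beta_i)$. By induction $\Delta_j\ge0$ for $j<d$. If $\Delta_d<0$, then
$$\sum_i\log\frac{b_i}{\beta_i}\le\sum_i\frac{b_i-\beta_i}{\beta_i}=\sum_{j<d}\Delta_j\Big(\frac1{\beta_j}-\frac1{\beta_{j+1}}\Big)+\frac{\Delta_d}{\beta_d}<0.$$
Hence $\prod\beta_i>\prod b_i=1-\sum b_i>1-\sum\beta_i$, contrary to the hypothesis. Q.E.D.

For equal weights $w_i$, the next lemma and its proof by Minkowski's theorem are essentially those of [4] and [2]. Unequal weights allow us to treat all levels of the nucleolus at once.

**LEMMA 3.** *Let $\rho$ and $\mu_i,w_i$ $(1\le i\le d)$ be positive, with $\rho+\sum\mu_iw_i>\tau_d\rho$. Then there are $\theta>0$ and a nonzero $h\in\mathbb Z^d_+$ such that $h_i<\theta\mu_i$ for all $i$ and*
$$\theta\rho+\sum_i(\theta\mu_i-h_i)w_i=\max\{w_i\mid h_i>0\}.\tag{2}$$

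PROOF. Put $\Omega=\rho+\sum\mu_iw_i$ and $\beta_i=\mu_iw_i/\Omega$. Then $1-1/\tau_d<\sum\beta_i<1$. By Lemma 2, applied after sorting the $\beta_i$, some nonempty set $I$ of indices satisfies $\prod_I\beta_i>1-\sum_I\beta_i$.

For $h$ supported on $I$ let $\sigma=\sum w_ih_i/\Omega$. The linear forms $h_i-\sigma\mu_i$, $i\in I$, have determinant $1-\sum_I\beta_i>0$. The symmetric convex region
$$|h_i-\sigma\mu_i|<\beta_i,\qquad i\in I,$$
therefore has volume greater than $2^{|I|}$. By Minkowski's theorem it contains a nonzero integer point $h$. Choose its sign so that $\sigma\ge0$. Then $h_i>-\beta_i>-1$, so $h\ge0$.

Let $w$ be the right side of (2), and let $\theta=\sigma+w/\Omega$. If $h_i>0$, then $h_i<\mu_i(\sigma+w_i/\Omega)\le\theta\mu_i$. If $h_i=0$, the required inequality is clear. The left side of (2) equals $\theta\Omega-\sigma\Omega=w$. Q.E.D.

Next let $X$ be a subset of a finite-dimensional space, and let $\phi\ge0$ be a function on $X$ whose sets $\{\phi\le\alpha\}$ are all finite and balanced. The *level* $\lambda(p)$ of a nonzero vector $p$ in the span of $X$ is the least $\alpha$ for which $p$ lies in the span of $\{\phi\le\alpha\}$. Clearly
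$$\lambda(p)\le\phi(p)\qquad\text{for }0\ne p\in X.\tag{3}$$

**LEMMA 4.** *For each nonzero $p$ in the span of $X$ we can write $-p=\sum_{i=1}^d\mu_iq^i$, with $\mu_i>0$ and linearly independent $q^i\in X$, in such a way that the numbers $w_i=\phi(q^i)$ are at most $\lambda(p)$ and*
$$\lambda\Big(\sum h_iq^i\Big)=\max\{w_i\mid h_i\ne0\}\qquad\text{for all }h\ne0.\tag{4}$$

PROOF. Let $\alpha=\lambda(p)$ and let $W$ be the span of $\{\phi<\alpha\}$. By balancedness, $-p$ is a nonnegative combination of points of $\{\phi\le\alpha\}$. Carathéodory's theorem, applied modulo $W$, gives $-p=\sum\mu_iq^i-p'$, where $p'\in W$, $\mu_i>0$, $\phi(q^i)=\alpha$, and the $q^i$ are independent modulo $W$. If $p'\ne0$, then $\lambda(p')<\alpha$ and we repeat the step with $p'$. The process ends because $\phi$ takes finitely many values below $\alpha$. The vectors chosen at each value are independent modulo the span of all points of $X$ with smaller values. This gives both independence and (4). Q.E.D.

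PROOF OF THEOREM 2. Write $g=g_{\nu(D)}$. We must show that $g(p)+g(-p)\le\tau_kg(p)$ for every nonzero $p\in E$. Apply Lemma 4 with $X=\Lambda$ and $\phi=g$. Then $d\le k$, all $w_i$ are positive, and $g(-p)\le\sum\mu_iw_i$.

If the desired inequality fails, Lemma 3 applies with $\rho=g(p)$. Decrease the resulting $\theta$ slightly, so that $h_i<\theta\mu_i$ still holds and the left side of (2) becomes smaller than the right. The nonzero lattice point
$$z=-\sum h_iq^i=\theta p+\sum(\theta\mu_i-h_i)q^i$$
then satisfies, by sublinearity and (4),
$$g(z)\le\theta\rho+\sum(\theta\mu_i-h_i)w_i<\max\{w_i\mid h_i>0\}=\lambda(z).$$
This contradicts (3). Q.E.D.

For a fixed $r$ the point $z$ in this proof need not correspond to a profile. To keep it in the cube we make it a convex combination of profiles, and for this we treat one index at a time. The next lemma uses an extremal choice of an interior lattice point, a device familiar from Pikhurko [19].

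**LEMMA 5.** *Let $\rho,\mu_1,\dots,\mu_j$ be positive, with $\rho+\mu_j>\tau_j\rho$. Then there are $\theta>0$ and $h\in\mathbb Z^j_+$, with $h_j>0$, such that $h_i<\theta\mu_i$ for all $i$ and $\theta\rho+\sum(\theta\mu_i-h_i)<1$.*

PROOF. Call a pair $(\theta,h)$ admissible if $\theta>0$, $h\in\mathbb Z^j_+$, $h_i<\theta\mu_i$ for all $i$, and $\theta\rho+\sum(\theta\mu_i-h_i)=1$. There is such a pair with $h=0$. There are only finitely many, since $\theta<1/\rho$ and $h$ determines $\theta$. Take one with the largest $\theta$. It suffices to show that $h_j>0$, for we may then decrease $\theta$ slightly.

Suppose that $h_j=0$, and put $\rho'=\theta\rho$ and $\mu_i'=\theta\mu_i-h_i$. Then
$$1=\rho'+\sum\mu_i'\ge\theta(\rho+\mu_j)>\tau_j\rho'.$$
Apply Lemma 3 to these numbers with unit weights, obtaining $(\theta',h')$. By (2), $\theta'=1+\sum h_i'$ is an integer greater than one. The pair $(\theta'\theta,\ \theta'h+h')$ is then admissible, contrary to maximality. Q.E.D.

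**THEOREM 3.** *For every LP-system with $n$ players and every $r\ge1$, the point $\nu^r$ has depth at least $1/\tau_n$ in $C^r$.*

PROOF. Let $x=\nu^r$. For $z\in r\Gamma$ let $\phi(z)$ be the minimum of $xt-F(t)$ over the representatives $t\in[0,r]^n$ of $z$. Then $\phi$ is convex and $\phi(0)=0$. The function being minimized is sublinear and vanishes at $e$, so it does not increase in the direction $e$. The minimum is therefore attained at the representative with largest coordinate $r$.

Let $X$ be the set of classes of integer vectors in $r\Gamma$. It follows that $\{z\in X\mid\phi(z)\le\alpha\}$ is the image of $X_\alpha$, and so is balanced by Lemma 1. It also follows that $\phi\ge0$ on $X$, and that a vector $u$ with $ue=F(e)$ belongs to $C^r$ if and only if
$$(u-x)z\ge-\phi(z)\qquad\text{for all }z\in X.\tag{5}$$

Fix a nonzero $p\in X$ and apply Lemma 4, numbering the vectors so that $w_1\le\dots\le w_d$. Here $d\le n-1$ and $w_d\le\phi(p)$. Put $\Omega_j=\phi(p)+\sum_{i>j}\mu_iw_i$. We claim that
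$$\Omega_{j-1}\le\tau_j\Omega_j,\qquad j=1,\dots,d.\tag{6}$$
This is clear if $w_j=0$. If $w_j>0$ and (6) fails, Lemma 5 applies with $\rho=\Omega_j/w_j$. Consider
$$z=-\sum_{i\le j}h_iq^i=\theta p+\sum_{i>j}\theta\mu_iq^i+\sum_{i\le j}(\theta\mu_i-h_i)q^i.$$
Since $\rho\ge1+\sum_{i>j}\mu_i$, the positive coefficients on the right add up to less than one. Hence $z\in r\Gamma$, and so $z\in X$. Convexity and (4) give
$$\phi(z)\le w_j\Big(\theta\rho+\sum_{i\le j}(\theta\mu_i-h_i)\Big)<w_j=\lambda(z),$$
contrary to (3). This proves (6).

Put $T=\tau_n$. Since $\tau_j^2\le\tau_{j+1}$, induction gives $\tau_1\cdots\tau_{n-1}\le T$. Thus (6) yields $\sum\mu_iw_i\le(T-1)\phi(p)$. For $u\in C^r$ we obtain from (5)
$$(u-x)p=-\sum\mu_i(u-x)q^i\le\sum\mu_iw_i\le(T-1)\phi(p).$$
As $p$ was arbitrary, $u'=x-(u-x)/(T-1)$ satisfies (5). So $x=u/T+(1-1/T)u'$ with $u'\in C^r$. Q.E.D.

**COROLLARY 3.** *In every LP-system with $n$ players, each limit point of $(\nu^r)$ lies in $D$ and has depth at least $1/\tau_n$ there.*

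PROOF. Fix $u\in D$. The point $(T\nu^r-u)/(T-1)$ belongs to $C^r$, as does $\nu^r$. Pass to the limit along a subsequence, using the fact that $C^r$ decreases to $D$. Q.E.D.

REMARK. By §6, the number $\tau_n$ in Theorem 3 cannot be replaced by anything smaller than $\tau_{n-1}$. We have not determined whether $\tau_{n-1}$ itself suffices.

## 5. Necessity of the rational span condition

No condition on $D$ weaker than that of Theorem 1 guarantees finite convergence.

**THEOREM 4.** *Let $D\subset\mathbb R^n$ be a polytope on which $xe$ is constant. If $D$ does not have rational span, there is an LP-system with dual set $D$ such that $\nu^r\notin D$ for infinitely many $r$. Consequently, the nucleolus converges finitely in all LP-systems with dual set $D$ if and only if $D$ has rational span.*

PROOF. Define $f,\omega,L,E,k$ from $D$ as before. Since $L$ is not spanned by integer vectors, $k\ge1$, and $\mathbb Z^n/(\mathbb Z^n\cap L)$ is free of some rank $d>k$. Let $\zeta:\mathbb Z^n\to\mathbb Z^d$ be a surjective homomorphism with kernel $\mathbb Z^n\cap L$. Extend it linearly and put $\|t\|=\max_i|\zeta_i(t)|$. There is an integer $\kappa$ such that, for every positive integer $R$, each integer point of $[-R,R]^d$ is the image of a profile in $Q^{\kappa R}$. Indeed, we can apply a fixed integer right inverse of $\zeta$ and then add a multiple of $e$.

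Let
$$\psi(R)=\min\{\omega(q)\mid q\in\mathbb Z^n,\ 0<\|q\|\le R\}>0.$$
The set $\{0,\dots,R\}^d$ corresponds to $(R+1)^d$ distinct points in a ball of radius $O(R)$ in $E$. Two of them are within $O(R^{1-d/k})$ of each other, so $\psi(R)=O(R^{-1/k})$. Put $\eta=1/(2\tau_n)$ and fix an integer $M>\eta^{-k}$. Then
$$\psi(MR)<\eta\,\psi(R)\tag{7}$$
for infinitely many $R$. Otherwise we would have $\psi(M^jR)\ge\eta^j\psi(R)$ for some $R$ and all $j$, contrary to the bound just proved.

For each such $R$ put $r=\kappa MR$, and choose $p\in Q^r$ with $\|p\|>0$ and $\omega(p)=\psi(MR)$. After passing to a subsequence, one fixed functional $\ell$ among the $\pm\zeta_i$ satisfies $\ell(p)=\|p\|$ for all these $p$. Define
$$F(t)=f(t)-\max\Big\{0,\ \|t\|-\ell(t)-\frac{et}{2n\kappa M}\Big\}.$$
This is a minimum of finitely many linear functions $u^it$, and hence the value of the LP-system $\max\{y\mid y\le u^it\text{ for all }i\}$. It agrees with $f$ near $e$, so its dual set is $D$.

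Suppose that $\nu^r\in D$ for all large $r$. The depth of $x\in D$ is $\min\{g_x(t)\mid\omega(t)=1\}$, a continuous function of $x$. By Corollary 3, $x=\nu^r$ therefore satisfies $g_x\ge\eta\omega$ for large $r$. Take a large $R$ in our subsequence, with $R\ge2$ and $\alpha=\psi(MR)\le1$. Then $s_x(p)=g_x(p)\le\omega(p)=\alpha$, and $\ell(p)>0$. Since $\ell(e)=0$, Lemma 1 gives a profile $q\in X_\alpha$ with $\ell(q)<0$. From $s_x(q)\le\alpha$ and $g_x(q)\ge0$ we get
$$0<\|q\|\le\alpha+\frac{eq}{2n\kappa M}\le1+\frac R2\le R.$$
But then $\alpha\ge g_x(q)\ge\eta\,\psi(R)$, contrary to (7).

An eventually constant nucleolus must lie in $D$, so finite convergence fails in this system. Together with Theorem 1, this proves the last assertion. Q.E.D.

## 6. Glove markets

By a *glove market* we mean here a system with $F(t)=\min_i(Bt)_i$, where $B$ is a nonnegative $m\times n$ matrix of rank $m\ge2$ and $Be$ is a multiple of $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Thus the resources are in equal supply. The dual set is the simplex $\{\pi B\mid\pi\ge0,\ \pi\mathbf 1=1\}$, of dimension $k=m-1$, and $F=f$. The matrix $B$ identifies $E$ with $\mathbb R^m/\mathbb R\mathbf 1$. Under this identification $g_{\pi B}$ becomes
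$$g(b)=\pi b-\min_ib_i.$$

Call $\pi$ a *unit partition* if $\pi=(1/a_1,\dots,1/a_m)$ with positive integers $a_i$ and $\pi\mathbf 1=1$. Examples are the uniform vector and
$$\Big(\frac12,\frac13,\frac17,\dots,\frac1{\tau_{k-1}+1},\frac1{\tau_k}\Big).\tag{8}$$
We use the lattice which underlies the known correspondence between unit partitions and reflexive simplices (see [16]). Let $e^i$ be the unit vectors, and let $\Lambda^\pi$ be the lattice in $\mathbb R^m/\mathbb R\mathbf 1$ generated by the vectors $a_ie^i$. On $\Lambda^\pi\setminus\{0\}$ the function $g$ takes positive integer values. It equals $1$ at each $a_ie^i$, and these $m$ points generate the space as a cone.

**THEOREM 5.** *For every unit partition $\pi$ with $m\ge2$ terms, there is a glove market with $m$ players and integer endowments in which $\nu^r=\pi B$ for all large $r$. In it the first player gets exactly the fraction $\pi_m$ of the way from his worst dual payoff to his best. In particular, Theorem 2 is sharp for every $k\ge1$.*

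PROOF. The point $a_me^m$ is primitive in $\Lambda^\pi$, because $g$ is homogeneous, is integer valued on the lattice, and equals $1$ there. Extend it to a basis $b^1=a_me^m,b^2,\dots,b^{m-1}$, and put $b^m=-b^1-\dots-b^{m-1}$. Take positive integer representatives of these classes as the columns of $B$. Their sum is a positive multiple of $\mathbf 1$, so $B$ has rank $m$ and defines a glove market with $\Lambda=\Lambda^\pi$.

At $x=\pi B$, the set $\Lambda_\alpha$ is $\{0\}$ for $0\le\alpha<1$, and it generates $E$ as a cone for $\alpha\ge1$. Hence $\pi B$ is the center, and Theorem 1 applies. At prices $\pi'$ the first player receives $a_m\pi'_m$ plus a constant, which proves the second assertion. For the last, take the vector (8). Q.E.D.

In example (1), $\pi=(\frac12,\frac13,\frac16)$ and $\pi B=(1,2,3)$. All profiles other than multiples of $e$ have positive integer surplus. The profiles $(1,0,0)$, $(1,0,2)$ and $(1,3,0)$ have surplus $1$ and generate $\mathbb R^3/\mathbb Re$ as a cone. So $\nu^r=(1,2,3)$ for all $r\ge3$ by Lemma 1.

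When $n=m$, the nucleolus of every glove market converges finitely, by Corollary 1. One more player changes the picture: the extreme prices (8) are then approached again and again in almost every market.

**THEOREM 6.** *Let $n>m\ge3$. For Lebesgue almost every nonnegative $m\times n$ matrix $B$ with $Be=\mathbf 1$, the point $\pi B$ is a limit point of $(\nu^r)$ for every unit partition $\pi$. In particular, the nucleolus does not converge.*

PROOF. Put $d=n-1$ and $l=d-k\ge1$. Identify $\mathbb R^n/\mathbb Re$ with $\mathbb R^d$ so that the classes of integer vectors form $\mathbb Z^d$, and identify $\mathbb R^m/\mathbb R\mathbf 1$ with $\mathbb R^k$. Then $B$ induces a $k\times d$ matrix $\bar B$.

Following Dani [8], we pass to a flow on the space of lattices. By Moore's theorem [15], every unbounded one-parameter subgroup of $SL_d(\mathbb R)$ acts ergodically on $SL_d(\mathbb R)/SL_d(\mathbb Z)$. The ergodic theorem then gives the following for almost every $d\times d$ matrix $M$. If
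$$M_r=\operatorname{diag}(r^{l/k}I_k,\ r^{-1}I_l)\,M,$$
the lattices $M_r\mathbb Z^d$ accumulate, as $r\to\infty$, at every lattice of covolume $|\det M|$. We may restrict $r$ to integers, since $M_{\lfloor r\rfloor}M_r^{-1}\to I$. The map $B\mapsto\bar B$ is an affine surjection from $\{Be=\mathbf 1\}$ to the $k\times d$ matrices. By Fubini's theorem, for almost every $B$ there is therefore an $l\times d$ matrix $H$ such that $M=\binom{\bar B}{H}$ is invertible and has this property. Fix such $B$ and $H$; note that $B$ has rank $m$.

Let $\pi$ be a unit partition, and let the columns of $W$ be a basis of $\Lambda^\pi$. Choose $\delta>0$ so small that $M^{-1}(0,\pm\delta e^i)$ lies in the interior of $\Gamma$ for $i=1,\dots,l$. Choose $\gamma>0$ so that $M^*=\operatorname{diag}(\gamma W,\delta I_l)$ satisfies $|\det M^*|=|\det M|$. Along some sequence $r\to\infty$ there are matrices $U_r\in GL_d(\mathbb Z)$ with $M_rU_r\to M^*$. All limits below are taken along this sequence. Uniformly in $z=(z',z'')\in\mathbb Z^k\times\mathbb Z^l$,
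$$r^{l/k}\bar BU_rz=\gamma Wz'+o(1)|z|,\qquad r^{-1}HU_rz=\delta z''+o(1)|z|.\tag{9}$$

Call $z$ *available* if $U_rz$ is the class of a profile, that is, if $U_rz/r\in\Gamma$. For fixed $z$ we have $U_rz/r\to M^{-1}(0,\delta z'')$. Hence the vectors $(0,\pm e^i)$, and each fixed vector $(z',0)$, are eventually available. On the other hand, (9) shows that every available $z$ satisfies $\delta|z''|\le O(1)+o(1)|z|$. Consequently
$$|z|=O(|z'|)\qquad\text{uniformly over available }z\text{ with }z'\ne0.\tag{10}$$

To a payoff $x$ with $xe=1$ attach the coordinates $\xi=r^{l/k}(x-\pi B)U_r$, regarding $x-\pi B$ as a functional on $\mathbb R^d$. By (9), the surplus at $x$ of a profile in the class $U_rz$, multiplied by $r^{l/k}$, is
$$\xi z+\gamma g(Wz')+o(1)|z|.\tag{11}$$
Let $(\xi',\xi'')$ be the coordinates of $\nu^r$. Its surpluses at $(0,\pm e^i)$ are nonnegative, so $\xi''\to0$.

Let $x^r$ be the payoff with coordinates $(0,\xi'')$. For $z'\ne0$, the number $g(Wz')$ is at least $1$, and also at least a fixed positive multiple of $|z'|$. By (10), the quantity (11) at $x^r$ is therefore at least $\gamma-o(1)$, uniformly over available $z$ with $z'\ne0$.

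The same lower bound holds at $\nu^r$. To see this, let $\alpha$ be the least surplus at $\nu^r$ among profiles with $z'\ne0$, and suppose it is smaller than the corresponding minimum at $x^r$. Then $x^r-\nu^r$ vanishes on the members of $X_\alpha$ with $z'=0$ and is positive on the others, of which there is at least one. This contradicts Lemma 1.

Apply the lower bound to the $m$ vectors $(z',0)$ with $Wz'=a_ie^i$. For each of them (11) gives $\xi'z'\ge-o(1)$. These $z'$ generate $\mathbb R^k$ as a cone, so $\xi'\to0$. Finally,
$$\nu^r-\pi B=(\xi',\xi'')\,(M_rU_r)^{-1}\,r^{-l/k}M_r\longrightarrow0,$$
because $(M_rU_r)^{-1}$ and $r^{-l/k}M_r$ are bounded. Thus $\pi B$ is a limit point.

For $m\ge3$ the uniform vector differs from (8). Since $B$ has rank $m$, the two give different limit points. Q.E.D.
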